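# A Short Proof of the Optimality Hierarchy for Fractional Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a ratio with a convex denominator and a smooth plus separable convex numerator. Yuan proved that its global minimizers are coordinate-wise points, that two notions of coordinate-wise point coincide, and that such points are directional points and hence critical points. That proof passes through a global quadratic estimate and assumes locally bounded non-convexity. We obtain the whole theorem in a few lines from the quotient rule, with neither the estimate nor the assumption. We also examine the accompanying linear convergence theorems. They are false as printed, and we prove a corrected version for both coordinate descent methods by one short argument.

## 1. Introduction

A non-smooth fractional program has several inequivalent notions of stationarity, and an algorithm is judged partly by which of them it reaches. This paper concerns the convex-convex Fractional Minimization Problem (FMP)

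$$\min_{x\in\mathbb R^n}\ F(x)\triangleq\frac{f(x)+h(x)}{g(x)}.\tag{1}$$

The standing assumptions follow Yuan (2023a).

***(A-i)*** $f+h\ge0$ and $g>0$.

***(A-ii)*** $f$ is convex and differentiable, and there are constants $c_i\ge0$ such that

$$f(x+\eta e_i)\le f(x)+\nabla_if(x)\eta+\tfrac{c_i}{2}\eta^2\qquad\forall x,\eta,i.\tag{2}$$

***(A-iii)*** $h(x)=\sum_ih_i(x_i)$ with each $h_i$ proper and convex. We allow the value $+\infty$, so $\operatorname{dom}F=\operatorname{dom}h$ is a product of intervals.

***(A-iv)*** $g:\mathbb R^n\to\mathbb R$ is convex.

Yuan (2023a) introduced two Coordinate Descent (CD) methods for (1). The main theorem of that paper, Theorem 5.10, is an optimality hierarchy. It says that the points these methods seek satisfy a stronger condition than directional stationarity or criticality. Theorems 5.14 and 5.15 there add linear convergence rates. The results on concave denominators are not considered here.

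**Contributions.** ***(i)*** We prove the full hierarchy with no auxiliary lemma and without its bounded non-convexity hypothesis. See Theorem 5.5, whose entire proof is Appendix A. ***(ii)*** We give counterexamples to the two rate theorems as printed, and prove a corrected rate for both methods at once and for every positive proximal parameter. See Theorem 5.8.

**Notations.** The $e_i$ are the standard basis vectors, $\|\cdot\|$ is the Euclidean norm, and $\|d\|_c^2\triangleq\sum_ic_id_i^2$. We write $\partial$ for the convex subdifferential and $\varphi'(x;d)\triangleq\lim_{s\downarrow0}(\varphi(x+sd)-\varphi(x))/s$.

## 2. Applications

Removing the hypothesis matters already for the first application in Yuan (2023a).

• **Sparse Recovery.** Let $x_{[j]}$ be the entry of $x$ with the $j$-th largest magnitude. The model is

$$\min_{\|x\|_\infty\le\vartheta}\ \frac{\frac12\|Gx-b\|^2+\gamma\|x\|_1}{\gamma\sum_{j=1}^k|x_{[j]}|}.$$

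Take $G=I$, $b=e_1$, $k=2$ and $\vartheta>1$. The objective is at least $1$ and equals $1$ at $e_1$, so $e_1$ is a global minimizer. The denominator at $e_1+\eta e_2$ is $\gamma(1+|\eta|)$, which has a kink at $\eta=0$. Locally bounded non-convexity therefore fails at this minimizer (see the remarks after Definition 5.3). Theorem 5.5, with Remark (ii) after it, covers such points.

## 3. Related Work

***(i)* Coordinate-wise hierarchies.** The only earlier proof of the hierarchy that we know is in Yuan (2023a). It parallels the difference-of-convex case in Yuan (2023b). It first sums the coordinate inequalities and uses bounded non-convexity to get a global quadratic lower estimate for $F$ (Lemma 5.9 there). It then takes a limit in that estimate, and reaches criticality through a second limit involving subgradients at moving points. We need none of these steps.

***(ii)* Testing finitely many directions.** Tseng (2001) passed from coordinate directions to all directions for smooth plus separable functions. Beck and Hallak (2020) showed that, for a smooth function minus a convex function on a polyhedron, stationarity can be tested on a positive spanning set of feasible directions. See also Greenstein and Hallak (2026). This is the closest earlier idea. Part (c) of our proof applies the same mechanism to a ratio with a non-smooth separable term, without invoking their results.

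***(iii)* Directional stationarity.** Pang, Razaviyayn and Alvarado (2017) compare directional and critical points of difference-of-convex programs. Fractional counterparts appear in Boţ, Dao and Li (2020) and, for finite-max denominators, in Ge, Jiang and Wu (2026, Proposition 2.3). Part (d) of our proof is this standard argument. Part (b) is the sign observation of Dinkelbach (1967), and parts (a) and (b) agree in substance with Yuan's.

***(iv)* Linear rates.** Error-bound analysis goes back to Luo and Tseng (1993). Patrascu and Necoara (2015) used it for non-convex randomized CD. Comparing the sum of the coordinate models with the objective at a test point is a device from Richtárik and Takáč (2014); see also Karimi, Nutini and Schmidt (2016). We adapt it to ratios.

## 4. Coordinate Descent Methods

Fix $\theta\ge0$, put $\bar c_i\triangleq c_i+\theta$, and define for $x\in\operatorname{dom}F$

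$$\begin{aligned}
\mathcal J_i(x,\eta)&\triangleq f(x)+\nabla_if(x)\eta+\tfrac{\bar c_i}{2}\eta^2+h(x+\eta e_i),\\
\mathcal K_i(x,\eta)&\triangleq\mathcal J_i(x,\eta)/g(x+\eta e_i),\\
\mathcal M_i(x,\eta)&\triangleq\mathcal J_i(x,\eta)-F(x)\,g(x+\eta e_i).
\end{aligned}$$

Both methods of Yuan (2023a) take $\theta>0$, choose a coordinate $i^t$, and set $x^{t+1}=x^t+\mathcal P_{i^t}(x^t)e_{i^t}$.

▶ ***Fractional Coordinate Descent (FCD).*** $\mathcal P_i(x)$ is a global minimizer of $\mathcal K_i(x,\cdot)$.

▶ ***Parametric Coordinate Descent (PCD).*** $\mathcal P_i(x)$ is a global minimizer of $\mathcal M_i(x,\cdot)$.

When discussing the methods, we assume that these minimizers exist and that ties are broken by a fixed rule.

## 5. Theoretical Analysis

This section states the results. They are proved in the Appendix.

### 5.1. Technical Preliminaries

We use two textbook facts (Rockafellar, 1970, Sections 10 and 23).

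* If $\varphi$ is proper convex and $x,x+d\in\operatorname{dom}\varphi$, its difference quotients are monotone. Hence $\varphi'(x;d)$ exists, possibly as $-\infty$, and $\varphi'(x;d)\le\varphi(x+d)-\varphi(x)$.
* A finite convex function $g$ is continuous and has $\partial g(x)\ne\emptyset$. Every $v\in\partial g(x)$ satisfies $g'(x;d)\ge\langle v,d\rangle$.

**Definition 5.1** (Critical Point). A point $x\in\operatorname{dom}F$ is a *C-point* if $0\in\nabla f(x)+\partial h(x)-F(x)\partial g(x)$.

**Definition 5.2** (Directional Point). A point $x\in\operatorname{dom}F$ is a *D-point* if $F'(x;y-x)\ge0$ for all $y\in\operatorname{dom}F$.

**Definition 5.3** (Bounded Non-Convexity). Let $\rho\ge0$. The function $-g$ is *locally $\rho$-bounded non-convex at $x$* if, for $v\in\partial g(x)$,

$$g(y)\le g(x)+\langle v,y-x\rangle+\tfrac\rho2\|y-x\|^2\qquad\forall y.\tag{3}$$

It is *globally* so if this holds at every $x$.

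**Remarks.** Together with the subgradient inequality, (3) forces $g$ to be differentiable at $x$.

### 5.2. Optimality Analysis

**Definition 5.4** (Coordinate-Wise Points). A point $x\in\operatorname{dom}F$ is an *FCW-point* if $0$ minimizes $\mathcal K_i(x,\cdot)$ for every $i$. It is a *PCW-point* if $0$ minimizes $\mathcal M_i(x,\cdot)$ for every $i$.

**Theorem 5.5 (Optimality Hierarchy).** *Under (A-i)–(A-iv), for every $\theta\ge0$,*

$$\{\text{global minimizers}\}\overset{(a)}{\subseteq}\{\text{FCW-points}\}\overset{(b)}{=}\{\text{PCW-points}\}\overset{(c)}{\subseteq}\{\text{D-points}\}\overset{(d)}{\subseteq}\{\text{C-points}\}.$$

**Remarks.** ***(i)*** This is Theorem 5.10 of Yuan (2023a) with hypothesis (3) removed. The proof does not use the convexity of $f$ either.

***(ii)*** The theorem extends to $g\ge0$, as in Section 2, if $F$ and $\mathcal K_i$ are set to $+\infty$ where their denominators vanish. At such arguments $\mathcal M_i=\mathcal J_i\ge0$, so (a) and (b) are unaffected. Parts (c) and (d) involve only a neighborhood of $x$, on which $g>0$.

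### 5.3. Convergence Analysis

Let $\theta>0$, and let the coordinates $i^t$ be independent and uniformly distributed. We may assume $F(x^0)>0$, since otherwise $x^0$ is optimal. Write $\mathcal X$ for the set of FCW-points, and put

$$\Omega\triangleq\{x:F(x)\le F(x^0)\},\qquad\mathcal R(x)\triangleq\tfrac1n\textstyle\sum_i|\mathcal P_i(x)|.$$

**Assumption 5.6.** We have $g\le\bar g$ on $\Omega$, and $-g$ is globally $\rho$-bounded non-convex.

Yuan (2023a) assumes this together with the Luo–Tseng error bound: for some $\delta,\varrho>0$,

$$\operatorname{dist}(x,\mathcal X)\le\delta\,\mathcal R(x)\quad\text{whenever }x\in\Omega\text{ and }\mathcal R(x)\le\varrho.\tag{4}$$

For large $\theta$, the rate theorems there assert that $F(x^t)-F(\ddot x)$ decays geometrically for *any* $\ddot x\in\mathcal X$, with no expectation taken. They also assert a recursion for $\|x^t-\ddot x\|^2_{\bar c}$. Appendix C shows that the reference point cannot be arbitrary, that the bound cannot hold on every sample path, and that the recursion is false. We therefore prove a corrected statement, starting from an inequality common to both methods.

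**Lemma 5.7 (Sufficient Decrease).** *Suppose $g\le\bar g$ on $\Omega$. For FCD and PCD, all $x\in\Omega$, all $i$ and all $\eta\in\mathbb R$,*

$$\tfrac\theta2\mathcal P_i(x)^2-\mathcal M_i(x,\eta)\le\bar g\,\big[F(x)-F(x+\mathcal P_i(x)e_i)\big].$$

**Theorem 5.8 (Convergence Rate of FCD and PCD).** *Let Assumption 5.6 hold and let $\delta>0$. Let $\mathcal Y\subseteq\mathcal X\cap\Omega$ be a nonempty set on which $F$ has a constant value $F^*$. Define $q^t\triangleq F(x^t)-F^*$ and*

$$\kappa_0\triangleq\frac{\inf_{\mathcal Y}g}{\bar g},\qquad L\triangleq\max(\bar c)+\rho F(x^0),\qquad\kappa\triangleq\max\Big\{n,\frac{L\delta^2}{\theta}\Big\}.$$

***(i)*** *If $\operatorname{dist}(x^t,\mathcal Y)\le\delta\mathcal R(x^t)$, then*

$$\mathbb E_{i^t}[q^{t+1}]\le(1-\kappa_0/\kappa)\,q^t.$$

*If this condition holds at all iterates, then $\mathbb E[q^t]\le(1-\kappa_0/\kappa)^tq^0$.*

***(ii)*** *Suppose that (4) holds, and that $\operatorname{dist}(x^t,\mathcal Y)=\operatorname{dist}(x^t,\mathcal X)$ whenever $\mathcal R(x^t)\le\varrho$. Then*

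$$\mathbb E[q^t]\le(1-\tau)^tq^0,\qquad\tau\triangleq\min\Big\{\frac{\kappa_0}{\kappa},\ \frac{\theta\varrho^2}{2\bar gF(x^0)}\Big\}.$$

**Remarks.** ***(i)*** We have $\kappa_0\le1$, and $\kappa_0>0$ if $\mathcal Y$ is bounded. For $\mathcal Y=\{\ddot x\}$, the condition in part (i) is $\|x^t-\ddot x\|\le\delta\mathcal R(x^t)$. This is exactly the form in which Yuan's proofs apply the error bound at every iteration. In this case $\kappa_0=g(\ddot x)/\bar g$. The printed theorems evaluate $g$ at a global minimizer, although their derivations produce its value at the reference point.

***(ii)*** With $\kappa_1\triangleq(n+1)\max(\bar c)\delta^2/\theta$, Yuan's contraction factors are

$$1-\frac{\kappa_0}{\kappa_1+\kappa_0}\ \text{ for FCD},\qquad1-\frac{\kappa_0}{\kappa_1+1}\ \text{ for PCD}.$$

They require $\varpi\le1$, where $\varpi=\frac{\max(\bar c)}{\min(\bar c)}\frac{\rho F(x^0)}{\theta}$ for FCD and $\varpi=\frac{\rho F(x^0)}{\min(\bar c)}$ for PCD. Either requirement gives $L\le2\max(\bar c)$. If we take $\delta\ge1$, as (4) always permits, then $\kappa\le\kappa_1$, so the factor in part (i) is at least as good as both. Theorem 5.8 itself needs no condition on $\varpi$.

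## References

Beck, A. and Hallak, N. On the convergence to stationary points of deterministic and randomized feasible descent directions methods. *SIAM J. Optim.*, 30(1):56–79, 2020.

Boţ, R. I., Dao, M. N., and Li, G. Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs. arXiv:2003.04124, 2020.

Dinkelbach, W. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

Ge, S., Jiang, R., and Wu, Z. Hybrid active-set proximal algorithms for computing d-stationary points of structured nonsmooth fractional programs. arXiv:2612.16364, 2026.

Greenstein, D. and Hallak, N. Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization. arXiv:2611.07691, 2026.

Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.

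Luo, Z.-Q. and Tseng, P. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.*, 46:157–178, 1993.

Pang, J.-S., Razaviyayn, M., and Alvarado, A. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 42(1):95–118, 2017.

Patrascu, A. and Necoara, I. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *J. Global Optim.*, 61:19–46, 2015.

Richtárik, P. and Takáč, M. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.*, 144:1–38, 2014.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Tseng, P. Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.*, 109:475–494, 2001.

Yuan, G. Coordinate descent methods for fractional minimization. *ICML*, 2023a. arXiv:2201.12691. Statement numbers refer to the revised version, which uses the Luo–Tseng error bound.

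Yuan, G. Coordinate descent methods for DC minimization: optimality conditions and global convergence. *AAAI*, 2023b. arXiv:2109.04228.

# Appendix

Appendix A proves the hierarchy, Appendix B proves the rate, and Appendix C gives the counterexamples.

## A. Proofs for Section 5.2

### A.1. Proof of Theorem 5.5

*Proof.* Fix $x\in\operatorname{dom}F$ and put $\lambda\triangleq F(x)=\mathcal K_i(x,0)\ge0$. For $x+d\in\operatorname{dom}F$, the quotient rule for one-sided derivatives gives, with values in $[-\infty,\infty)$,

$$g(x)F'(x;d)=\langle\nabla f(x),d\rangle+\sum_ih_i'(x_i;d_i)-\lambda g'(x;d).\tag{5}$$

**(a)** If $x$ is a global minimizer, then (2) gives $\mathcal K_i(x,\eta)\ge F(x+\eta e_i)\ge\lambda$.

**(b)** We have $\mathcal M_i(x,\eta)=g(x+\eta e_i)\,[\mathcal K_i(x,\eta)-\lambda]$. So $\mathcal M_i(x,0)=0$, and $\mathcal M_i(x,\eta)\ge0$ exactly when $\mathcal K_i(x,\eta)\ge\lambda$.

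**(c)** Let $x$ be an FCW-point and let $x+d\in\operatorname{dom}F$. Each $x+d_ie_i$ also lies in the product set $\operatorname{dom}F$. For feasible $\eta$, differentiability of $f$ gives $F(x+\eta e_i)=\mathcal K_i(x,\eta)+o(\eta)\ge\lambda+o(\eta)$. Hence $F'(x;d_ie_i)\ge0$.

The point $x+sd$ is the mean of the points $x+nsd_ie_i$, so convexity of $g$ gives $g'(x;d)\le\sum_ig'(x;d_ie_i)$. The other terms in (5) are additive over coordinates. Therefore

$$F'(x;d)\ge\sum_iF'(x;d_ie_i)\ge0.$$

**(d)** Let $x$ be a D-point and take any $v\in\partial g(x)$. Insert $h_i'(x_i;d_i)\le h_i(x_i+d_i)-h_i(x_i)$ and $g'(x;d)\ge\langle v,d\rangle$ in (5). Whenever $x+d\in\operatorname{dom}h$, we obtain

$$0\le\langle\nabla f(x)-\lambda v,d\rangle+h(x+d)-h(x).$$

This says that $\lambda v-\nabla f(x)\in\partial h(x)$, so $x$ is a C-point. ∎

## B. Proofs for Section 5.3

### B.1. Proof of Lemma 5.7

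*Proof.* Put $\lambda=F(x)$ and $p=\mathcal P_i(x)$. Since $\mathcal M_i(x,0)=0$, it suffices to treat those $\eta$ with $\mathcal M_i(x,\eta)\le0$, or equivalently $\mathcal K_i(x,\eta)\le\lambda$. For either method, $p$ is one of them. For any such $\eta$, (2) gives $F(x+\eta e_i)\le\lambda$. Hence $g(x+\eta e_i)\le\bar g$ and

$$-\mathcal M_i(x,\eta)\le\bar g\,[\lambda-\mathcal K_i(x,\eta)].\tag{6}$$

For FCD, apply (6) at $\eta$ and then the minimality of $p$. For PCD, apply the minimality of $p$ and then (6) at $p$. In both cases,

$$-\mathcal M_i(x,\eta)\le\bar g\,[\lambda-\mathcal K_i(x,p)].$$

Finally, (2) and $g(x+pe_i)\le\bar g$ give $\mathcal K_i(x,p)\ge F(x+pe_i)+\theta p^2/(2\bar g)$. ∎

### B.2. Proof of Theorem 5.8

*Proof.* Lemma 5.7 with $\eta=0$ shows that all iterates lie in $\Omega$. Write $x=x^t$, $\lambda=F(x)$, $R=\mathcal R(x)$ and $\Delta=q^t-\mathbb E_{i^t}[q^{t+1}]$. Average the lemma over $i$ with $\eta=d_i$, and use $R^2\le\frac1n\sum_i\mathcal P_i(x)^2$. This gives

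$$\tfrac\theta2R^2-\tfrac1n\sum_i\mathcal M_i(x,d_i)\le\bar g\Delta\qquad\forall d\in\mathbb R^n.\tag{7}$$

In particular, $d=0$ gives $\frac\theta2R^2\le\bar g\Delta$.

**(i)** We must show $\kappa_0q^t\le\kappa\Delta$. Since $\Delta\ge0$, we may assume $q^t>0$. Let $y\in\mathcal Y$, $d=y-x$ and $v\in\partial g(x)$. Using $f(x)+h(x)=\lambda g(x)$, we have

$$\begin{aligned}
\sum_i\mathcal M_i(x,d_i)&\overset{(a)}{\le}\langle\nabla f(x)-\lambda v,d\rangle+h(y)-h(x)+\tfrac12\|d\|_{\bar c}^2\\
&\overset{(b)}{\le}f(y)+h(y)-\lambda g(y)+\tfrac L2\|d\|^2\\
&=-g(y)\,q^t+\tfrac L2\|d\|^2.
\end{aligned}$$

Step (a) uses the separability of $h$ and $g(x+d_ie_i)\ge g(x)+v_id_i$. Step (b) uses the convexity of $f$, inequality (3), and $\lambda\le F(x^0)$.

Insert this in (7), use $g(y)\ge\kappa_0\bar g$, and take the infimum of $\|d\|$ over $y\in\mathcal Y$, which is at most $\delta R$. We get

$$\kappa_0\bar g\,q^t\ \le\ n\bar g\Delta+\Big(\frac{L\delta^2}{\theta}-n\Big)\frac\theta2R^2\ \le\ n\bar g\Delta+(\kappa-n)\bar g\Delta\ =\ \kappa\bar g\Delta.$$

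This is the one-step bound. Since $\kappa_0/\kappa\le1$, we can take expectations and iterate.

**(ii)** If $R\le\varrho$, part (i) applies. If $R>\varrho$, then $\Delta\ge\theta\varrho^2/(2\bar g)$, while $q^t\le F(x^0)$. In both cases $\Delta\ge\tau q^t$, this being trivial when $q^t\le0$. Take expectations and iterate. ∎

## C. Additional Discussions

Each example below satisfies the hypotheses of Theorems 5.14 and 5.15 of Yuan (2023a), including $\varpi\le1$, and applies to both methods.

### C.1. The Reference Point Cannot Be Arbitrary

Let $n=1$, $f(x)=x^2+5$, $h=0$ and $g(x)=\sqrt{1+x^2}$. Take $c_1=2$, $\rho=1$, $\theta=5$ and $x^0=0$. Then $\varpi=1$ for FCD and $\varpi=5/7$ for PCD.

The function $F=g+4/g$ has compact level sets and three critical points, all nondegenerate. They are $0$, with value $5$, and the global minimizers $\pm\sqrt3$, with value $4$. For $\eta\ne0$,

$$\mathcal J_1(0,\eta)=5+\tfrac72\eta^2>5g(\eta).$$

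So $\mathcal X=\{0,\pm\sqrt3\}$, and both methods stay at $0$.

To check the error bound, fix any level set. The $\eta$-derivative of the smooth subproblem objective vanishes at $\mathcal P_1(x)$. At $\eta=0$ it equals $F'(x)$ for FCD and $g(x)F'(x)$ for PCD. By compactness, $|F'(x)|\le C|\mathcal P_1(x)|$ whenever $|\mathcal P_1(x)|\le1$. Nondegeneracy gives $\operatorname{dist}(x,\mathcal X)\le C'|F'(x)|$ on the level set. Thus the error bound holds with $\varrho=1$.

Nevertheless, for $\ddot x=\sqrt3$ we have $F(x^t)-F(\ddot x)=1$ for all $t$.

### C.2. The Rate Does Not Hold on Every Sample Path

Let $n=2$, $f=\frac12\|x\|^2$, $h=0$ and $g=1$. Take $c_i=\theta=1$, $\rho=0$ and $x^0=(1,1)$. Then $\mathcal X=\{0\}$ and $\mathcal P_i(x)=-x_i/2$, so the error bound holds everywhere with $\delta=4$. With probability $2^{-t}$, the second coordinate is untouched during the first $t$ steps, and then $q^t\ge\frac12$.

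### C.3. The Distance Recursion Fails

Put $r^t\triangleq\frac12\|x^t-\ddot x\|_{\bar c}^2$. When $g=\bar g=1$ and $\rho=0$, the recursions in both printed theorems reduce to

$$\mathbb E_{i^t}[r^{t+1}]+\tfrac1nq^{t+1}\le r^t.$$

Let $n=4$, $f=\frac12(\sum_ix_i)^2$, $h=0$ and $c_i=\theta=1$. Then $\mathcal X=\{x:\sum_ix_i=0\}$ and $\operatorname{dist}(x,\mathcal X)=\frac12|\sum_ix_i|=\mathcal R(x)$. Start from $x^0=(1,1,1,1)$, whose nearest FCW-point is $\ddot x=0$. The first step flips the sign of one coordinate. Hence $r^1=r^0$ and $q^1=2$, which contradicts the recursion.
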